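# Eisenberg-Gale Markets with Two Agents: A Short Proof of Rationality and Strongly Polynomial Solvability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chakrabarty, Devanur and Vazirani proved that an Eisenberg-Gale market with two agents and rational data has a rational equilibrium, and that one can be found in strongly polynomial time if the market is described by a combinatorial LP. As usual, utilities are bounded and every agent with money can obtain positive utility. We give a short proof of both statements. It bisects on a welfare weight, solving one LP per step, and finishes by linear interpolation. The polygon of feasible utilities and its facets, on which the earlier proofs are built, are not needed.

We also give a short, independent proof of their theorem that a uniform utility allocation market is competition monotone exactly when its normalized valuation is submodular.

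## 1 Introduction

Eisenberg and Gale [EG59] showed that the equilibria of a linear Fisher market maximize the money-weighted sum of the logarithms of the utilities. The same objective governs Kelly's model of rate control [Kel97]. Jain and Vazirani [JV10] took it as the definition of a class of markets, the *Eisenberg-Gale (EG) markets*.

With three agents, an EG market may have only irrational equilibria [JV10]. The main result of Chakrabarty, Devanur and Vazirani [CDV06] (journal version [CDV10]) is that two-agent markets are rational, and that those with a combinatorial constraint matrix are solvable in strongly polynomial time. Our purpose is to prove this result more simply.

### 1.1 Rationality and strongly polynomial solvability

The proof in [CDV06] projects the feasible region onto the plane of the two utilities. It attaches an interval of money ratios to each facet and each vertex of the resulting polygon, and derives price formulas for the two cases. A binary search then looks for the right face. Each step must identify two adjacent facets and their endpoints, which takes an auxiliary dual polyhedron and four lemmas. Finally, prices on facets are converted into prices on the original constraints. Vazirani's extension to bargaining games [Vaz09] follows the same plan, with three face-finding procedures and up to five LPs per step.

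We show that the face need not be found. Give the two utilities weights $\lambda$ and $1-\lambda$. A maximizer $x$ of the weighted sum is an equilibrium allocation if

$$m_2\lambda x_1-m_1(1-\lambda)x_2=0,$$

where $m_1,m_2>0$ are the moneys. We bisect on the sign of this expression, accepting whichever maximizer the LP solver returns. Once the two weights are close, we can pass from one end of the bracket to the other in three moves that preserve optimality: change $\lambda$, then $x$, then $\lambda$ again. The expression is affine during each move, so interpolation finds an exact zero. This one argument gives existence, rationality and the algorithm. It uses LP duality and Cramer's rule, and Tardos' LP algorithm [Tar86] for the running time.

Several ingredients come from earlier work. Searching over slopes, bounding them by Cramer's rule and calling Tardos' algorithm are ideas of [CDV06]; Lemma 3.2 below is a primal form of their bound on slopes. Adjusting welfare weights until budgets balance goes back to Negishi [Neg60]. Computing the weight at which two solutions tie is a standard step in bicriteria optimization [AN79]. Adsul et al. [AGM+21] solve rank-1 games by a binary search along the solution path of a parametric LP, also by identifying faces. Our contribution is the three-move finish, which lets us discard the projection, the face-finding procedures, the two kinds of price formulas and the conversion of prices.

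### 1.2 Competition monotonicity

A separate result of [CDV06], published in [CD09], is that a competition monotone uniform utility allocation market has a submodular valuation. Its proof selects a minimal violation of submodularity and analyzes several families of tight sets. We instead move an equilibrium along an edge of the feasible polytope. If two utilities rise together along the edge, competition monotonicity fails. This leaves only the edge directions $e_i$ and $e_i-e_j$, whose connection with submodularity is classical (see [Fuj05]).

## 2 Definitions and Results

**Definition 2.1** An *EG market* with $n$ buyers is given by a polyhedron

$$\mathcal P=\{x\in\mathbf R^N: Ax\le b,\ x\ge 0\}.$$

The coordinates $x_1,\dots,x_n$ are the buyers' utilities and are bounded on $\mathcal P$. The other coordinates are auxiliary. An instance specifies moneys $m_i\ge0$, not all zero. EG[2] is the class of markets with $n=2$.

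The definition in [CDV06] also imposes free disposal and a homogeneity condition. We need neither.

**Definition 2.2** An *equilibrium* consists of $x\in\mathcal P$ and prices $p\ge0$ on the rows of $A$, such that the *rates* $r=A^Tp$ are nonnegative and

- (E1) $r_ix_i=m_i$ for every buyer $i$;
- (E2) $p_j>0$ only if $(Ax)_j=b_j$;
- (E3) $r_kx_k=0$ for every auxiliary coordinate $k$.

These are the KKT conditions for maximizing $\sum_i m_i\log x_i$ over $\mathcal P$. By strict concavity, the equilibrium utility of a buyer with positive money is unique. Throughout, we assume that every such buyer has positive utility at some point of $\mathcal P$, since otherwise (E1) cannot hold.

**Theorem 2.1** ([CDV06]) *An EG[2] market with rational $A$, $b$ and $m$ has a rational equilibrium $(x,p)$.*

Theorem 2.1 is proved in Section 3.

**Definition 2.3** A market is *combinatorial* if the encoding lengths of the entries of $A$ are bounded by a fixed polynomial in the dimensions of $A$. No such bound is placed on $b$ or $m$.

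An algorithm is *strongly polynomial* if its number of arithmetic operations and comparisons is polynomial in the number of input entries, and all numbers it computes have length polynomial in the input length.

**Theorem 2.2** ([CDV06]) *An equilibrium $(x,p)$ of a combinatorial EG[2] market with rational data can be computed in strongly polynomial time.*

Theorem 2.2 is proved in Section 4. As in [CDV06], the LPs are solved by the following result.

**Tardos' theorem** ([Tar86]) *Let $A,b,c$ be rational, and suppose $\max\{c\cdot x: Ax\le b,\ x\ge0\}$ is attained. An optimal solution can be found with a number of arithmetic operations and comparisons polynomial in the encoding length of $A$ alone. All numbers computed have length polynomial in that of $(A,b,c)$.*

For the last result, write $u(S)=\sum_{i\in S}u_i$.

**Definition 2.4** ([JV10]) A *uniform utility allocation (UUA) market* has

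$$\mathcal P=\{u\in\mathbf R^n_+ : u(S)\le v(S)\text{ for all }S\subseteq[n]\}.$$

The valuation $v$ is normalized so that $v(S)=\max_{u\in\mathcal P}u(S)$. The market is a *submodular utility allocation (SUA) market* if $v$ is submodular.

By LP duality, this normalization is the covering property assumed in [CDV06]. It makes $v$ monotone with $v(\emptyset)=0$, so a submodular $v$ is a polymatroid function.

**Definition 2.5** ([JV10]) A market is *competition monotone* if raising one buyer's money never raises the equilibrium utility of another buyer. The latter buyer is taken to have positive money, so that her utility is well defined.

**Theorem 2.3** ([CDV06, JV10]) *Among UUA markets, the competition monotone ones are exactly the SUA markets.*

Theorem 2.3 is proved in Section 5.

### 2.1 Capacity allocation and network coding markets

We recall how Theorem 2.2 applies to the two markets that motivated it. Take a directed graph with rational edge capacities $\kappa$. Buyer $i\in\{1,2\}$ has a source $s_i$ and a nonempty set $T_i$ of other vertices, each reachable from $s_i$ through edges of positive capacity. She buys a vector $w_i$ of edge capacities. It gives her utility $u_i$ if, for each $t\in T_i$, there is an $s_i$–$t$ flow $f_{it}\le w_i$ of value $u_i$. The joint constraint is $w_1+w_2\le\kappa$.

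Singleton sets $T_i$ give the capacity allocation market, and general sets give the network coding market. All coefficients are $0$ or $\pm1$, so Theorem 2.2 applies.

The prices $\pi$ on the capacity rows are equilibrium edge prices. By (E2), only saturated edges are priced. Let $z\ge0$ be supported on buyer $i$'s variables and satisfy her flow constraints, with utility $u$ and purchase $w$. These constraints have right-hand side zero, so

$$r_iu\le r\cdot z=p\cdot Az\le\pi\cdot w.$$

For her part of the equilibrium, (E3) and (E2) make both inequalities tight. Thus she pays the least possible price per unit of utility, and spends $r_iu_i=m_i$.

## 3 Rationality of EG[2] Markets

Multiply $A$ and $b$ by the product of the denominators in $A$. This preserves $\mathcal P$, rescales the prices, and keeps a combinatorial market combinatorial. So assume that $A$ is integral, let $a=\max(1,\max_{j,k}|A_{jk}|)$, and put $D=2(Na)^N$.

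For $\lambda\in[0,1]$ let $c(\lambda)=(\lambda,1-\lambda,0,\dots,0)$. Call $x$ *$\lambda$-optimal* if it maximizes $c(\lambda)\cdot x$ over $\mathcal P$. Such a point exists because utilities are bounded. Define

$$g(\lambda,x)=m_2\lambda x_1-m_1(1-\lambda)x_2 .$$

**Lemma 3.1** *Let $x$ be $\lambda$-optimal, with $g(\lambda,x)=0$ and $V:=c(\lambda)\cdot x>0$. Let $y$ be optimal for the dual LP $\min\{b\cdot y: A^Ty\ge c(\lambda),\ y\ge0\}$. Then $x$ and $p=\frac{m_1+m_2}{V}\,y$ form an equilibrium.*

**Proof:** The rates are nonnegative because $c(\lambda)\ge0$. By complementary slackness, $y$ is supported on tight rows and $(A^Ty)_kx_k=c_k(\lambda)x_k$ for all $k$. This gives (E2) and (E3). The equation $g(\lambda,x)=0$ says that the two summands $\lambda x_1$ and $(1-\lambda)x_2$ of $V$ are in the ratio $m_1:m_2$. Hence $c_i(\lambda)x_i=m_iV/(m_1+m_2)$ for $i=1,2$, which gives (E1). ∎

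If $m_1=0$, the lemma applies to any $0$-optimal point, and if $m_2=0$, to any $1$-optimal point. In these cases one LP and its dual prove both Theorems 2.1 and 2.2. From now on $m_1,m_2>0$. Each buyer can then obtain positive utility, so $V>0$ for every $\lambda$.

**Lemma 3.2** *For $x\in\mathcal P$, the set $I(x)=\{\lambda\in[0,1]: x\text{ is }\lambda\text{-optimal}\}$ is either empty or a closed interval whose endpoints are fractions with denominators at most $D$.*

**Proof:** Up to positive scaling, the feasible directions at $x$ form the polytope

$$C=\{d\in[-1,1]^N:\ (Ad)_j\le0\text{ if }(Ax)_j=b_j,\quad d_k\ge0\text{ if }x_k=0\}.$$

So $x$ is $\lambda$-optimal exactly when $c(\lambda)\cdot d\le0$ for every vertex $d$ of $C$. A vertex solves a nonsingular $N\times N$ integer system with coefficients of absolute value at most $a$. By Cramer's rule, $qd$ is integral for some positive integer $q\le N!\,a^N\le D/2$. The condition $c(\lambda)\cdot d\le0$ reads

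$$q(d_1-d_2)\,\lambda\le -qd_2 .$$

Both coefficients are integers, and $|q(d_1-d_2)|\le D$. Finitely many such inequalities cut $I(x)$ out of $[0,1]$. ∎

**Algorithm 1**

1. Set $L=0$ and $R=1$. Find an $L$-optimal point $x$ and an $R$-optimal point $x'$.
2. While $R-L\ge1/D^2$, let $\lambda=(L+R)/2$ and find any $\lambda$-optimal point $z$. If $g(\lambda,z)\le0$, replace $(L,x)$ by $(\lambda,z)$. Otherwise replace $(R,x')$ by $(\lambda,z)$.
3. If $(x_1,x_2)=(x_1',x_2')$, set $\mu=L$. Otherwise solve $c(\mu)\cdot x=c(\mu)\cdot x'$ for $\mu$.
4. By linear interpolation, find a zero of $g$ on the three-segment path
$$(L,x)\ \longrightarrow\ (\mu,x)\ \longrightarrow\ (\mu,x')\ \longrightarrow\ (R,x').$$
5. Output the equilibrium that Lemma 3.1 gives for this zero.

**Proof of Theorem 2.1** Initially $g(0,x)=-m_1x_2\le0$ and $g(1,x')=m_2x_1'\ge0$. Step 2 therefore maintains

$$L\in I(x),\qquad R\in I(x'),\qquad g(L,x)\le0\le g(R,x').$$

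Distinct fractions with denominators at most $D$ differ by at least $1/D^2$. By Lemma 3.2, if $I(x)$ and $I(x')$ were disjoint, they would be at least that far apart. So they intersect when Step 2 ends.

Step 3 finds a point of the intersection. If the two utility pairs coincide, then $L\in I(x)=I(x')$. Otherwise $c(\lambda)\cdot x$ and $c(\lambda)\cdot x'$ are different affine functions of $\lambda$, so they agree at no more than one point. They do agree on $I(x)\cap I(x')$, so this intersection is $\{\mu\}$.

Every pair $(\lambda,z)$ on the path of Step 4 has $z$ $\lambda$-optimal. On the first and third segments this holds because $I(x)$ and $I(x')$ are intervals. On the second it holds because the $\mu$-optimal points form a convex set.

Along the path, $g$ starts nonpositive and ends nonnegative, so the same is true along one of the segments. On that segment $g$ is affine, since only one of its two arguments varies. Interpolation thus gives a zero (take an endpoint if $g$ vanishes at both), and Lemma 3.1 gives an equilibrium.

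Each LP we solve has rational data, so we may take its solution to be rational. All other steps are rational operations. Hence the output is rational. ∎

## 4 Combinatorial EG[2] Markets

**Proof of Theorem 2.2** Run Algorithm 1 with Tardos' algorithm as the LP solver. Step 2 is repeated $K=\lfloor2\log_2D\rfloor+1=O(N\log(Na))$ times. In total we solve $K+3$ LPs, each with matrix $A$ or $-A^T$, and do polynomially many other operations. For a combinatorial market, both $K$ and the cost of each LP are polynomial in the dimensions of $A$.

It remains to bound the lengths of the numbers. Every LP in Steps 1 and 2 uses the same $A$ and $b$, with a weight of $O(K)$ bits. So its solution has polynomial length. The zero found in Step 4 comes from $L,R,x,x',m$ by a constant number of operations per coordinate. It too has polynomial length, and therefore so do the numbers in Step 5. ∎

## 5 Competition Monotonicity and Submodularity

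In this section $\mathcal P$ is the polytope of a UUA market.

**Observation 5.1** *If $u$ maximizes $c\cdot u$ over $\mathcal P$, then $u$ satisfies the equilibrium conditions for the moneys $m_k=c_ku_k$.*

Indeed, take an optimal dual solution as the prices. The rates are nonnegative, and complementary slackness gives $r_ku_k=c_ku_k$.

**Lemma 5.1** *If a UUA market is competition monotone, then every edge of $\mathcal P$ is parallel to some $e_i$ or some $e_i-e_j$.*

**Proof:** Let $E$ be an edge with direction $d$ and midpoint $u$. Suppose that $d_i,d_j>0$ for some $i\ne j$. Choose $c$ whose set of maximizers over $\mathcal P$ is exactly $E$, so that $c\cdot d=0$. If $d_k\neq0$, then $u_k>0$. Moreover $c_k>0$, because lowering $u_k$ slightly stays in $\mathcal P$ but leaves $E$.

For small $\epsilon>0$, put $u'=u+\epsilon d\in E$. For $k\ne i$, let $c'_k=c_ku_k/u'_k$ if $d_k\ne0$, and $c'_k=c_k$ otherwise. Choose $c'_i$ so that $c'\cdot d=0$. Then $c'$ is constant on $E$ and tends to $c$ as $\epsilon\to0$. For small $\epsilon$ the vertices outside $E$ remain strictly worse, so $u'$ maximizes $c'$.

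By Observation 5.1, $u$ and $u'$ are equilibrium allocations for the moneys $m_k=c_ku_k$ and $m'_k=c'_ku'_k$. These agree for $k\ne i$. For $k\ne i$ with $d_k\ne0$,

$$(c_k-c'_k)d_k=\epsilon c_kd_k^2/u'_k>0 .$$

Since $(c-c')\cdot d=0$ and $d_i>0$, we get $c_i'>c_i$, and hence $m'_i>m_i$. Yet $m_j>0$ and $u'_j>u_j$, contradicting competition monotonicity.

The same argument applies to $-d$, so $d$ has at most two nonzero entries. Suppose it has exactly two, $d_i$ and $d_j$. The constraints tight on $E$ describe the line $\mathbf Rd$ by equations $z(S)=0$, where nonnegativity constraints contribute singletons $S$. Each such $S$ has $d(S)=0$, so it contains both or neither of $i,j$. Thus $e_i-e_j$ lies on the line. ∎

**Proof of Theorem 2.3** Suppose the market is competition monotone. Given $S,T\subseteq[n]$, put $X=S\cap T$ and $Y=S\cup T$, and let $u$ be a vertex maximizing $u(X)+u(Y)$. Each edge direction $d$ leaving $u$ has $d(X)+d(Y)\le0$. By Lemma 5.1 and $X\subseteq Y$, we also have $d(X)d(Y)\ge0$. So both terms are nonpositive, and $u$ maximizes $u(X)$ and $u(Y)$ separately. Therefore

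$$v(X)+v(Y)=u(X)+u(Y)=u(S)+u(T)\le v(S)+v(T).$$

The converse is due to [JV10]; we include a proof by the standard level-set argument for polymatroids (see [Fuj05]). Let $v$ be submodular. Edmonds' greedy theorem [Edm70] says that for any chain of sets, some $w\in\mathcal P$ has $w(S)=v(S)$ for every $S$ in the chain. An equilibrium $u$ with rates $r$ maximizes $r\cdot u$, by (E2). The vector $r$ is a positive combination of the indicator vectors of its level sets $\{k:r_k>\theta\}$, $\theta>0$, which form a chain. Hence $u(S)=v(S)$ for each level set $S$.

Let $(u,r)$ and $(u',r')$ be equilibrium utilities and rates for moneys $m\le m'$. Suppose that $m_j=m_j'>0$ and $u_j<u'_j$. Put $\theta=r'_j$, so that $0<\theta<r_j$. Let $S=\{k:r_k>\theta\}$ and $S'=\{k:r'_k>\theta\}$. For $k\in S\setminus S'$, (E1) gives $\theta u_k\le m_k\le m'_k\le\theta u'_k$. As $j\in S\setminus S'$, it follows that $u(S\setminus S')<u'(S\setminus S')$. But

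$$u(S\setminus S')\ge v(S)-v(S\cap S')\ge v(S\cup S')-v(S')\ge u'(S\setminus S'),$$

a contradiction. ∎

## 6 Discussion

Shifting the utilities by a disagreement point changes only $b$. Algorithm 1 therefore also solves the feasible two-player bargaining games with linear constraints studied in [Vaz09], in strongly polynomial time when the matrix is combinatorial.

[CDV06] also construct flow markets whose utility polygon has exponentially many facets. We neither use nor reprove that construction. Our number of LP calls depends on $\log a$, so the argument does not settle their question of whether every EG[2] market is solvable in strongly polynomial time.
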